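\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Vb}{\overline{\mathbb{V}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The dimension of optimal Petrov-Galerkin spaces for advection-diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With its optimal weighting functions, a Petrov-Galerkin method returns the best approximation from its trial space, so its accuracy is decided by that space alone. We ask how many trial functions a given flow requires. For steady advection-diffusion with diffusivity $\kappa$ on a Lipschitz domain in $\R^d$, let $N(\eps,\kappa)$ be the least dimension that achieves $L^2$ error $\eps$ for all sources of unit $L^2$ norm. For every incompressible $C^1$ velocity with integrable reciprocal speed and every $\eps>0$, we prove that $\kappa^{(d-1)/2}N(\eps,\kappa)$ converges as $\kappa\to0$, and we identify the limit. It counts the singular values of first-order operators on the streamlines, and it depends on how the streamlines stretch, close and leave the domain. We also find where the optimal trial and weighting functions are located. For small tolerances we prove a Weyl law that is uniform in $\kappa\in(0,1]$ and needs no condition on the speed. At a fixed tolerance, however, two flows with the same speed and the same residence times can require dimensions that differ by an arbitrarily large factor. For a vortex benchmark from operator learning the limit is explicit, and the tensor sine basis needs at least the square of the optimal dimension, up to a constant.
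\end{abstract}

\section{Introduction}

Many operator networks represent the solution of a partial differential equation as a combination of finitely many basis functions. However well such a network is trained, its error is at least the error of best approximation from their span \cite{LMK}. The PG-VarMiON of Charles et al.\ \cite{PG} is designed to reach this floor. It learns the optimal weighting functions of Barrett and Morton \cite{BM}, which turn the source directly into the coefficients of the best approximation. The trial basis has to be supplied. In \cite{PG} it is built by hand for a one-dimensional boundary layer. For a two-dimensional vortex a tensor sine basis is used, and finding a better one is left open. This raises the question studied here: how many trial and weighting functions does a given flow require, and which features of the flow determine the number?

For sources in $L^2$ this is a question about Kolmogorov widths \cite{Pinkus}. The closest earlier work is that of Kellogg and Stynes \cite{KS1,KS2}, surveyed in \cite{SK}; see also Melenk \cite{Melenk}. It gives the order of the widths, up to constant factors, for singularly perturbed two-point problems and for a planar model problem with constant velocity. We know of no asymptotic formula for a general flow. Other spectral studies at small diffusivity concern eigenvalues \cite{Dedits,Amey}, singular values of channel flow resolvents \cite{Kerswell}, or the leading singular value of the finite-time evolution \cite{Karrasch}, which is governed by Froyland's dynamic Laplacian \cite{Froyland}.

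We obtain the optimal dimension, with its exact leading constant, in two limits. Theorem \ref{thm:main} treats vanishing diffusivity at a fixed tolerance. It allows boundary layers, corners, closed streamlines and chaotic streamlines, and it allows stagnation points as long as the reciprocal speed is integrable. The constant is an integral of spectral densities of ordinary differential operators along the streamlines. Theorem \ref{thm:weyl} treats vanishing tolerance, and shows that the dimension is then asymptotic to a phase-space volume, uniformly in the diffusivity. An example shows that this volume can overestimate the dimension by any factor when the tolerance is fixed.

The proof approximates the spectral density of the singular functions by products of forward and adjoint resolvents, in a way that does not depend on the operator. These products have positive kernels. They describe a diffusing particle whose drift is reversed finitely many times, so boundary layers never have to be resolved. Several ingredients are borrowed. Counting eigenvalues by returning paths goes back to Kac \cite{Kac}. A self-adjoint block form of the advection-diffusion operator is used in \cite{CW}. The Gaussian approximation for small noise is standard \cite{FW}, and so is the transport of wave vectors by the flow, which is due to Kelvin.

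Section \ref{sec:form} defines the optimal dimension and the operators on the streamlines. Section \ref{sec:asym} proves the two asymptotic laws. Section \ref{sec:ex} applies them to flows through a domain and to the vortex of \cite{PG}, and Section \ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:form}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. For $\kappa>0$ we set
\[
L_\pm=-\kappa\Delta\pm c\cdot\nabla,\qquad D(L_\pm)=\{u\in H^1_0(\Omega):\Delta u\in L^2(\Omega)\},
\]
and consider the problem $L_+u=f$ with $f\in L^2(\Omega)$. The following assumption holds throughout.

\begin{assumption}
The velocity $c$ is a bounded $C^1$ field on $\R^d$ with $\nabla\cdot c=0$ and $\|Dc\|_\infty\le M$ for some $M\ge1$.
\end{assumption}

The operators $L_\pm$ are then mutually adjoint and have compact inverses.

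\subsection{Optimal trial and weighting functions}

Let $\Vb\subset H^1_0(\Omega)$ have an $L^2$-orthonormal basis $\phi_1,\dots,\phi_N$. The optimal weighting functions for the $L^2$ norm solve $L_-\psi_i=\phi_i$, and the Petrov-Galerkin solution $\bar u=\sum_i(f,\psi_i)\phi_i$ is the orthogonal projection of $u$ onto $\Vb$. We study the \emph{optimal dimension}
\[
N(\eps,\kappa)=\min\big\{\dim\Vb:\ \|u-\bar u\|\le\eps\|f\|\ \text{ for all } f\in L^2(\Omega)\big\}.
\]
From now on $\{\phi_i\}$ and $\{\chi_i\}$ are the real orthonormal bases of the singular value decomposition
\[
L_+\phi_i=\sigma_i\chi_i,\qquad L_-\chi_i=\sigma_i\phi_i,\qquad 0<\sigma_1\le\sigma_2\le\cdots.
\]
They are continuous in $\Omega$ by interior regularity. The next lemma is classical \cite{Pinkus}.

\begin{lemma}\label{lem:svd}
We have $N(\eps,\kappa)=\#\{i:\sigma_i<1/\eps\}$. The corresponding $\phi_i$ span an optimal trial space, and their weighting functions are $\psi_i=\chi_i/\sigma_i$.
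\end{lemma}
\begin{proof}
Since $u=\sum_i\sigma_i^{-1}(f,\chi_i)\phi_i$, the first $N$ functions give an error of at most $\|f\|/\sigma_{N+1}$. Any $N$-dimensional space is orthogonal to some $u\ne0$ in the span of $\phi_1,\dots,\phi_{N+1}$, and $\|u\|\ge\|L_+u\|/\sigma_{N+1}$ for this $u$.
\end{proof}

The lower bound applies to every method, linear or not, whose output lies in a fixed subspace. To describe where the trial and weighting functions are located, we use the densities
\[
\rho^+_\kappa(x,\eps)=\sum_{\sigma_i<1/\eps}\phi_i(x)^2,\qquad
\rho^-_\kappa(x,\eps)=\sum_{\sigma_i<1/\eps}\frac{\psi_i(x)^2}{\|\psi_i\|^2}.
\]
Each has integral $N(\eps,\kappa)$.

\subsection{The streamline problem}

Let $\gamma_s$ be the flow of $c$, and put $F_s=D\gamma_s(x)$. Then $\det F_s=1$ and $F_sc(x)=c(\gamma_s(x))$. For $x\in\Omega$ with $c(x)\ne0$, let $I_x$ be the largest open interval containing $0$ on which $\gamma_s(x)\in\Omega$. The streamline is \emph{closed} if $I_x=\R$ and $s\mapsto\gamma_s(x)$ is periodic, with least period $\tau$. We put $S_x=\R/\tau\mathbb Z$ in that case and $S_x=I_x$ otherwise. We call $x$ \emph{regular} if:
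\begin{enumerate}
\item[(a)] immediately beyond each finite endpoint of $I_x$, the trajectory lies outside $\overline\Omega$;
\item[(b)] when the streamline is closed, $F_\tau^\top\xi=\xi$ for all $\xi\perp c(x)$.
\end{enumerate}
Both properties are shared by all points of a streamline.

\begin{lemma}\label{lem:reg}
Almost every $x\in\Omega$ with $c(x)\ne0$ is regular.
\end{lemma}
\begin{proof}
For (a) we argue as in \cite{Bardos}. Cover $\Gamma$ by finitely many Lipschitz graphs, with normal $\mathbf n$. Let $\Gamma_0$ be the set of points at which a graph is not differentiable or $c\cdot\mathbf n=0$. The map $(s,y)\mapsto\gamma_s(y)$ is locally Lipschitz on $\R\times\Gamma$, with Jacobian $|c(y)\cdot\mathbf n(y)|$ almost everywhere. By the area formula, the image of $\R\times\Gamma_0$ is a null set. At every other boundary point the trajectory crosses the graph.

For (b), suppose $\gamma_{s_0}(x_0)=x_0$ and $c(x_0)\ne0$. Near $(s_0,x_0)$, the equation $(\gamma_s(x)-x)\cdot c(x_0)=0$ determines $s$ as a $C^1$ function of $x$. Hence $\{(s,x):\gamma_s(x)=x,\ c(x)\ne0\}$ is covered by the graphs of countably many $C^1$ functions $\tau_j$. The derivative of $x\mapsto\gamma_{\tau_j(x)}(x)-x$ vanishes almost everywhere on the zero set of this map. At such points $F_{\tau_j}+c(x)\nabla\tau_j^\top$ is the identity matrix, and transposing gives (b).
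\end{proof}

Define a phase space and a measure on it by
\[
\Sigma=\{z=(x,\xi):\ x\text{ regular},\ \xi\perp c(x),\ \xi\ne0\},\qquad
dm=\frac{d\xi\,dx}{(2\pi)^{d-1}|c(x)|},
\]
where $d\xi$ is Lebesgue measure on $c(x)^\perp$. For $s\in I_x$ let $z_s=(\gamma_s(x),F_s^{-\top}\xi)$. The map $F_s^{-\top}$ preserves volume and the pairing with $c$, so it multiplies $d\xi$ by $|c(\gamma_s(x))|/|c(x)|$. Thus $z\mapsto z_s$ preserves $m$. By Fubini's theorem, for $g_1,g_2\ge0$,
\begin{equation}\label{eq:mt}
\int_\Sigma g_1(z)\int_{I_x}g_2(z_s)\,ds\,dm=\int_\Sigma g_2(z)\int_{I_x}g_1(z_s)\,ds\,dm .
\end{equation}

A wave with wave vector $\xi/\sqrt\kappa$ that is carried by the flow is damped at the rate $V(s)=|F_s^{-\top}\xi|^2$. By (b), this is a function on $S_x$. To each $z\in\Sigma$ we attach the \emph{streamline operators}
\begin{equation}\label{eq:A}
A_{z,\pm}=\pm\frac{d}{ds}+V(s)\quad\text{on }L^2(S_x),
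\end{equation}
with zero data at a finite inflow end for $A_{z,+}$ and at a finite outflow end for $A_{z,-}$. Precisely, they are the mutually adjoint operators whose resolvents are, for $\mu>0$,
\begin{equation}\label{eq:resA}
(A_{z,\pm}+\mu)^{-1}v(s)=\int_0^\infty\exp\Big(-\mu t-\int_0^tV(s\mp r)\,dr\Big)v(s\mp t)\,dt,
\end{equation}
where $v=0$ outside $I_x$.

Write $|A|=(A^*A)^{1/2}$, and let $\delta_y$ denote evaluation at $y$. By \eqref{eq:resA}, $\delta_0$ is continuous in the graph norm of $A_{z,\pm}$. The spectral theorem therefore gives locally finite measures $\nu_z^\pm$ on $[0,\infty)$ with
\[
\|\delta_0\,h(|A_{z,\pm}|)\|^2=\int h^2\,d\nu^\pm_z
\]
for real, bounded, compactly supported $h$. When the spectrum is discrete, $\nu_z^\pm$ weights each singular value by the square of its normalized singular function at $s=0$. Measurability in $z$ follows from Lemma \ref{lem:poly} below. Finally, we set
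\begin{equation}\label{eq:calN}
\rho^\pm(x,\eps)=\int_{c(x)^\perp}\nu^\pm_{(x,\xi)}\big([0,1/\eps)\big)\frac{d\xi}{(2\pi)^{d-1}|c(x)|},\qquad
\cN(\eps)=\int_\Omega\rho^+(x,\eps)\,dx .
\end{equation}

\section{Asymptotics of the Optimal Dimension}\label{sec:asym}

\subsection{Reduction to products of resolvents}

Fix $\mu>0$. Let $A_\pm$ be mutually adjoint closed operators on a complex Hilbert space, and suppose that $R_\pm=(A_\pm+\mu)^{-1}$ exist and have norm at most $1/\mu$. For a word $w\in\{+,-\}^n$ of length $|w|=n$, put $R^w=R_{w_1}\cdots R_{w_n}$.

\begin{lemma}\label{lem:poly}
Let $h\in C_c([0,\infty))$ and $\eta>0$. There are a constant $C=C(h,d,\mu)$ and noncommutative polynomials $P_w$, depending only on $h,d,\mu,\eta$, such that for every pair $A_\pm$ as above
\[
h(|A_+|)=\sum_{|w|=d}R^wG_w,\qquad\|G_w\|\le C,\qquad\|G_w-P_w(R_+,R_-)\|\le\eta .
\]
\end{lemma}
\begin{proof}
Let
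\[
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad H=\begin{pmatrix}0&A_-\\A_+&0\end{pmatrix},\qquad \mathbf R=\diag(R_+,R_-)=(JH+\mu)^{-1}.
\]
Then $H$ is self-adjoint. If $h$ is extended evenly, $h(|A_+|)$ is the upper left block of $h(H)$. For $g\in C_c(\R)$,
\[
g(H)=\mathbf RJ\,\big(Hg(H)\big)+\mu\mathbf R\,g(H).
\]
Using this identity $d$ times gives the stated representation, in which each $G_w$ is a fixed linear combination of blocks of $H^jh(H)$, $0\le j\le d$.

It remains to approximate $g(H)$, for $g\in C_c(\R)$, by polynomials in $\mathbf R,\mathbf R^*,J$, uniformly in $A_\pm$. By the Stone--Weierstrass theorem it suffices to do so for $(H-i)^{-1}$. The operator
\[
Q=(H-i)\mathbf R=J-(\mu J+i)\mathbf R
\]
has norm at most $2+1/\mu$, and its inverse $(JH+\mu)(H-i)^{-1}$ has norm at most $1+\mu$. So the spectrum of $Q^*Q$ lies in a fixed compact subinterval of $(0,\infty)$, on which $1/t$ is a uniform limit of polynomials. The identity $(H-i)^{-1}=\mathbf R(Q^*Q)^{-1}Q^*$ finishes the proof.
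\end{proof}

Suppose that $\delta$ is a point evaluation with $\Theta:=\sum_{|w|=d}\|\delta R^w\|<\infty$. With $P=\sum_wR^wP_w(R_+,R_-)$, the lemma gives
\begin{equation}\label{eq:transfer}
\|\delta\,h(|A_+|)\|\le C\Theta,\qquad\Big|\,\|\delta\,h(|A_+|)\|-\|\delta P\|\,\Big|\le\eta\,\Theta .
\end{equation}
In our applications $R^w$ has a nonnegative kernel, and
\[
(\delta_xR^w,\delta_xR^{w'})=\int R^w(x,y)R^{w'}(x,y)\,dy=R^{ww''}(x,x),
\]
where $w''$ is $w'$ with its order and its signs reversed. Hence $\Theta^2$ is bounded by, and $\|\delta_xP\|^2$ is equal to, a fixed linear combination of diagonal values $R^w(x,x)$ with $|w|\ge2d$. We now compute these values.

\subsection{Kernel estimates}

Take $A_\pm=L_\pm$ and $\mu=5M$. For a word $w$ of length $n$ and $t\in(0,\infty)^n$, write
\[
t'=(t_1,\dots,t_{n-1}),\qquad T'=t_1+\dots+t_{n-1},\qquad T=T'+t_n .
\]
Let $\theta$ be the continuous function with $\theta(0)=0$ that has slopes $-w_1,\dots,-w_{n-1}$ on consecutive intervals of lengths $t_1,\dots,t_{n-1}$, and slope $-w_n$ on $[T',\infty)$. It depends on $t'$ but not on $t_n$. The kernel $p_t(x,\cdot)$ of $e^{-t_1L_{w_1}}\cdots e^{-t_nL_{w_n}}$ is the density at time $T$ of the process
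\[
dX_r=\theta'(r)\,c(X_r)\,dr+\sqrt{2\kappa}\,dB_r,\qquad X_0=x,
\]
killed on leaving $\Omega$. Here $B$ is a standard Brownian motion.

We use two standard facts. First, $p_t$ is continuous on $\Omega\times\Omega$ and
\begin{equation}\label{eq:nash}
p_t\le C_d(\kappa T)^{-d/2}.
\end{equation}
This is Nash's bound \cite{Nash}. Its proof uses only $L^1$ contractivity and the energy identity, for the evolution and its adjoint, and a divergence-free drift affects neither. Second, bounded solutions of $\partial_rq=\Delta q-b\cdot\nabla q$ satisfy interior H\"older estimates that depend only on local bounds for $|q|$ and $|b|$ \cite[Chapter III]{LSU}.

For $n\ge d$, \eqref{eq:nash} shows that
\begin{equation}\label{eq:Rw}
R^w(x,y)=\int_{(0,\infty)^n}e^{-\mu T}p_t(x,y)\,dt
\end{equation}
is bounded and continuous. Its integral in $y$ is at most $\mu^{-n}$. Thus $R^w$ maps $L^2$ to continuous functions, and \eqref{eq:transfer} applies. All this, and the next lemma, also holds for $\Omega=\R^d$.

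\begin{lemma}\label{lem:bound}
Let $n\ge2d$, $x\in\Omega$, $U=|c(x)|$ and $s=\theta(T)$. With $C=C(d,n,M)$,
\begin{align}
p_t(x,x)&\le C(\kappa T)^{-d/2}\exp\Big(-\frac{|\gamma_s(x)-x|^2}{C\kappa Te^{2MT}}\Big),\label{eq:gauss}\\
R^w(x,x)&\le C\Lambda,\qquad \Lambda:=\frac{\kappa^{-(d-1)/2}}{U+\sqrt\kappa}.\label{eq:diag}
\end{align}
For real $k\ge1$, the complement of $D_k=\{t:T\le k,\ T'\ge1/k\}$ contributes at most $C\Lambda/k$ to $R^w(x,x)$ in \eqref{eq:Rw}.
\end{lemma}
\begin{proof}
Split the evolution at time $T/2$ and take the adjoint of the second half. This gives $p_t(x,x)=\int p'p''\,dy$. Here $p'$ is the density of the killed process at time $T/2$, and $p''$ is the same density with $\theta$ replaced by $r\mapsto\theta(T-r)-s$. Both are at most $C(\kappa T)^{-d/2}$. Gronwall's inequality gives
\[
|X_r-\gamma_{\theta(r)}(x)|\le\sqrt{2\kappa}\,e^{Mr}\max_{[0,r]}|B|.
\]
So $p'$ and $p''$ have mass at most $C\exp(-a^2/(C\kappa Te^{MT}))$ outside the balls of radius $a$ about $\gamma_{\theta(T/2)}(x)$ and $\gamma_{\theta(T/2)-s}(x)$, respectively. The map $\gamma_{s-\theta(T/2)}$ has Lipschitz constant at most $e^{MT/2}$ and sends these centres to $\gamma_s(x)$ and $x$. The open balls are therefore disjoint for $a=\frac12e^{-MT/2}|\gamma_s(x)-x|$, and \eqref{eq:gauss} follows.

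Next let $j\ge1$ be an integer, and suppose $U>0$. For $|s|\le j$ the speed of $\gamma_s(x)$ is at least $Ue^{-Mj}$. On a time interval of length $1/(4M)$ the velocity changes by less than half of its initial length. During such an interval the trajectory therefore spends a time of at most $4ae^{Mj}/U$ in any ball of radius $a$. At most $8e^{Mj}$ such intervals cover $[-j,j]$. Integrating over the radii gives
\[
\int_{-j}^je^{-|\gamma_s(x)-x|^2/a^2}\,ds\le Ce^{2Mj}\min(1,a/U),
\]
which is trivially true for $U=0$ as well.

Change variables in \eqref{eq:Rw} from $t$ to $(t',s)$; the Jacobian has modulus one. For $j-1<T\le j$ we have $Te^{2MT}\le e^{3Mj}$ and $T^{-d/2}\le(T')^{-d/2}$. For each $t'$, the integral in $s$ over this range is thus at most
\[
Ce^{-5Mj}(\kappa T')^{-d/2}e^{4Mj}\min(1,\sqrt\kappa/U)\le Ce^{-Mj}(T')^{-d/2}\Lambda .
\]
Finally, $\int_{T'\le a}(T')^{-d/2}dt'=Ca^{n-1-d/2}$, and $n-1-d/2\ge1$. Taking $a=j$ and summing over $j$ proves \eqref{eq:diag} and bounds the part $T>k$. Taking $a=1/k$ bounds the part $T'<1/k$.
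\end{proof}

Let $R_z^w$ denote the same word in the resolvents \eqref{eq:resA}.

\begin{lemma}\label{lem:limit}
If $x$ is regular and $|w|\ge2d$, then
\[
\lim_{\kappa\to0}\kappa^{(d-1)/2}R^w(x,x)=\int_{c(x)^\perp}R^w_{(x,\xi)}(0,0)\,\frac{d\xi}{(2\pi)^{d-1}|c(x)|}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: localization at the return times.} Fix $k\ge1$ with $\gamma_k(x)\ne x$, and consider the part of \eqref{eq:Rw} over $D_k$ in the variables $(t',s)$. Since $c(x)\ne0$, the set $Z=\{s\in[-k,k]:\gamma_s(x)=x\}$ is finite, and $|\gamma_s(x)-x|\ge a\dist(s,Z)$ on $[-k,k]$ for some $a>0$. On the set of $s$ nearest to $s_0\in Z$, substitute $s=s_0+\sqrt\kappa\,v$. The contribution to $\kappa^{(d-1)/2}R^w(x,x)$ becomes
\[
\iint e^{-\mu T}\kappa^{d/2}p_t(x,x)\,dv\,dt' .
\]
By \eqref{eq:gauss}, the integrand is at most $Ce^{-v^2/C}$ with $C$ independent of $\kappa$. So we may pass to the limit for fixed $(t',v)$.

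Then $t_n\to t_n^0:=-w_n(s_0+\sum_{j<n}w_jt_j)$ and $T\to T^0:=T'+t_n^0$. For almost every $t'$ we have $t_n^0\ne0$ and $T^0\ne k$, and no value of $\theta$ at a corner is an endpoint of $I_x$. (If all signs of $w$ agree, then $T^0=-w_ns_0$, which differs from $k$ by the choice of $k$.) Only those $t'$ with $t_n^0>0$ and $T^0<k$ contribute.

\emph{Step 2: the local limit.} The fluctuation $Y_r=\kappa^{-1/2}(X_r-\gamma_{\theta(r)}(x))$ solves $dY=b(r,Y)\,dr+\sqrt2\,dB$, where
\begin{equation}\label{eq:b}
b(r,y)=\theta'(r)\,\frac{c(\gamma_{\theta(r)}(x)+\sqrt\kappa\,y)-c(\gamma_{\theta(r)}(x))}{\sqrt\kappa}.
\end{equation}
This drift is $M$-Lipschitz in $y$, vanishes at $y=0$, and converges locally uniformly to $\theta'(r)Dc(\gamma_{\theta(r)}(x))y$. By Gronwall's inequality, $Y$ converges pathwise on bounded time intervals to
\[
Y^0_r=\sqrt2\,F_{\theta(r)}\int_0^rF_{\theta(r')}^{-1}\,dB_{r'} .
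\]
Let $q_\kappa(r,\cdot)$ be the density of $Y_r$ on the event of survival. Then
\begin{equation}\label{eq:pq}
\kappa^{d/2}p_t(x,x)=q_\kappa\big(T,\kappa^{-1/2}(x-\gamma_s(x))\big),
\end{equation}
and the argument on the right tends to $(T^0,-vc(x))$. We have $q_\kappa\le C_dr^{-d/2}$. Since $\gamma_{\theta(T^0)}(x)=x\in\Omega$, for small $\kappa$ the function $q_\kappa$ solves $\partial_rq=\Delta q-b\cdot\nabla q$ in a fixed neighbourhood of $(T^0,-vc(x))$. The $q_\kappa$ are therefore equicontinuous near this point, and weak convergence implies uniform convergence there.

If $\theta([0,T^0])\not\subset I_x$, then by (a) the reference path leaves $\overline\Omega$ before time $T^0$. The survival probability tends to zero, and so does \eqref{eq:pq}. If $\theta([0,T^0])\subset I_x$, the survival probability tends to one. In that case \eqref{eq:pq} tends to $g(-vc(x))$, where $g$ is the Gaussian density of $Y^0_{T^0}$.

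\emph{Step 3: identification.} In the second case either $s_0=0$, or the streamline is closed and $s_0\in\tau\mathbb Z$. By (b), $F_{s_0}^\top\xi=\xi$ for $\xi\perp c(x)$. For such $\xi$, the characteristic function of $Y^0_{T^0}$ is therefore $\exp(-\int_0^{T^0}V(\theta(r))\,dr)$. Fourier inversion on $c(x)^\perp$ gives
\[
\int_\R g(-vc(x))\,dv=\int_{c(x)^\perp}\exp\Big(-\int_0^{T^0}V(\theta(r))\,dr\Big)\frac{d\xi}{(2\pi)^{d-1}|c(x)|}.
\]
On the other hand, composing the kernels in \eqref{eq:resA}, with intermediate points $\theta(t_1+\dots+t_j)$, gives
\[
R_z^w(0,0)=\sum_{s_0}\int_{\{t':\ t_n^0>0,\ \theta([0,T^0])\subset I_x\}}\exp\Big(-\mu T^0-\int_0^{T^0}V(\theta(r))\,dr\Big)dt' .
\]
The sum is over $\tau\mathbb Z$ for a closed streamline and over $\{0\}$ otherwise. We have thus proved the assertion with both sides restricted to $D_k$. Let $k\to\infty$, using Lemma \ref{lem:bound} on the left and monotone convergence on the right.
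\end{proof}

\subsection{Vanishing diffusivity}

The next lemma shows that no tolerance is exceptional. Its first step uses the finite multiplicity of eigenvalues in one dimension, in the spirit of \cite{DS}.

\begin{lemma}\label{lem:atom}
If $1/|c|\in L^1(\Omega)$ and $\lambda>0$, then $\nu_z^\pm(\{\lambda\})=0$ for $m$-almost every $z$.
\end{lemma}
\begin{proof}
By symmetry we consider $g(z)=\nu_z^+(\{\lambda\})$. We have $g(z_s)=\sum_j|v_j(s)|^2$, where $\{v_j\}$ is an orthonormal basis of $\ker(|A_{z,+}|-\lambda)$. This kernel has dimension at most two, because each of its elements is the first component of a solution of
\begin{equation}\label{eq:dirac}
v'+Vv=\lambda y,\qquad -y'+Vy=\lambda v .
\end{equation}
Restricting \eqref{eq:mt} to the streamlines that are not closed, we obtain for every $K$
\[
\int_{\text{not closed}}g(z)\,\big|\{s\in I_x:V(s)\le K\}\big|\,dm\le2\,m\big(\{|\xi|^2\le K\}\big)<\infty .
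\]
Hence, for almost every $z$ with $g(z)>0$, all sublevel sets of $V$ in $S_x$ have finite measure. For closed streamlines this is automatic. The property is unchanged when $\xi$ is scaled, which replaces $V$ by $aV$ with $a>0$. By polar coordinates in $\xi$, it suffices to show that for such $V$ only countably many $a$ make $\lambda$ an eigenvalue of $|d/ds+aV|$.

Define $R_\pm(a)$ by \eqref{eq:resA} with $aV$ in place of $V$. These operators are holomorphic for $\operatorname{Re}a>0$. The modulus of the kernel has row integrals at most $1/\mu$, and its column integrals against $V$ are at most $1/\operatorname{Re}a$. Schur's test gives
\[
\|\mathbf 1_{\{V>K\}}R_\pm(a)\|^2\le(\mu K\operatorname{Re}a)^{-1}.
\]
The operator $\mathbf 1_{\{V\le K\}}R_\pm(a)$ is Hilbert--Schmidt, and it tends to zero as $a\to+\infty$ by dominated convergence. So $\mathbf R(a)=\diag(R_+(a),R_-(a))$ is compact and tends to zero in norm. By the analytic Fredholm theorem, $1-\mathbf R(a)(\lambda J+\mu)$ is invertible outside a discrete set of $a$. An eigenfunction gives a pair $(v,y)$ in the kernel of this operator, and the claim follows.
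\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume $1/|c|\in L^1(\Omega)$. Then the function $\cN$ in \eqref{eq:calN} is finite and continuous, and for every $\eps>0$
\[
\lim_{\kappa\to0}\kappa^{(d-1)/2}N(\eps,\kappa)=\cN(\eps).
\]
Moreover, $\kappa^{(d-1)/2}\rho_\kappa^\pm(\cdot,\eps)\to\rho^\pm(\cdot,\eps)$ almost everywhere and in $L^1(\Omega)$.
\end{theorem}
\begin{proof}
Fix a regular point $x$ and a real $h\in C_c([0,\infty))$, and write $dm_x=(2\pi)^{1-d}|c(x)|^{-1}d\xi$. Apply \eqref{eq:transfer}, with the same polynomials, to $(L_\pm,\delta_x)$ and to each $(A_{z,\pm},\delta_0)$, where $z=(x,\xi)$. We mark the quantities for the second pair with the subscript $z$. Lemmas \ref{lem:bound} and \ref{lem:limit} give
\[
\kappa^{(d-1)/2}\Theta^2\le\frac C{|c(x)|},\qquad\int\Theta_z^2\,dm_x\le\frac C{|c(x)|},\qquad
\kappa^{(d-1)/2}\|\delta_xP\|^2\to\int\|\delta_0P_z\|^2dm_x .
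\]
Use the triangle inequality in $L^2(m_x)$, and let $\kappa\to0$ and then $\eta\to0$. We obtain
\[
\kappa^{(d-1)/2}\sum_ih(\sigma_i)^2\phi_i(x)^2\to\iint h^2\,d\nu_z^+\,dm_x<\infty .
\]
This is vague convergence of measures on $[0,\infty)$. By Lemmas \ref{lem:reg} and \ref{lem:atom}, for almost every $x$ it holds and the limit has no atom at $1/\eps$. Hence $\kappa^{(d-1)/2}\rho^+_\kappa(x,\eps)\to\rho^+(x,\eps)$ almost everywhere.

Taking $h=1$ on $[0,1/\eps]$ in the first inequality of \eqref{eq:transfer} gives $\kappa^{(d-1)/2}\rho_\kappa^+(x,\eps)\le C/|c(x)|$, with $C=C(d,M,\eps)$. Dominated convergence gives convergence in $L^1(\Omega)$, and Lemma \ref{lem:svd} gives the limit of $N$. Continuity of $\cN$ follows from Lemma \ref{lem:atom}. Exchanging the signs proves the statement for $\rho^-$.
\end{proof}

\begin{remark}
The hypothesis holds if all stagnation points in $\overline\Omega$ are nondegenerate. Nothing else is assumed about the dynamics or about the way the flow meets $\Gamma$. In \eqref{eq:dirac}, the components $v$ and $y$ play the roles of a trial function and its normalized weighting function along one streamline.
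\end{remark}

\subsection{Small tolerance}

Freezing the coefficients of $L_+$ suggests the phase-space volume
\[
W(\eps,\kappa)=(2\pi)^{-d}\big|\{(x,\xi)\in\Omega\times\R^d:\ \kappa^2|\xi|^4+(c(x)\cdot\xi)^2<\eps^{-2}\}\big| .
\]
For fixed $\kappa$, the relation $N\sim W$ as $\eps\to0$ is the classical Weyl law, in which advection is of lower order. We show that the relation is uniform in $\kappa$. No condition on the zeros of $c$ is needed. Put $\ell(x)=\eps|c(x)|+\sqrt{\kappa\eps}$.

\begin{theorem}\label{thm:weyl}
With constants that depend only on $d$,
\begin{equation}\label{eq:W}
W(\eps,\kappa)\asymp(\kappa\eps)^{-(d-1)/2}\int_\Omega\frac{dx}{\ell(x)},
\end{equation}
and $N(\eps,\kappa)\le C_dW(\eps,\kappa)$ whenever $\eps\|Dc\|_\infty\le1$. Furthermore,
\[
\lim_{\eps\to0}\ \sup_{0<\kappa\le1}\Big|\frac{N(\eps,\kappa)}{W(\eps,\kappa)}-1\Big|=0 .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: scaling.} Fix $x\in\Omega$ and write the points of $\Omega$ as $x+\sqrt{\kappa\eps}\,y$. Then $\eps L_+$ becomes $\tilde L=-\Delta+\tilde c\cdot\nabla$, with $\|D\tilde c\|_\infty=\eps\|Dc\|_\infty$. The speed $U=|\tilde c(0)|$ satisfies $1+U=\ell(x)/\sqrt{\kappa\eps}$. Up to the common factor $(\kappa\eps)^{-d/2}$, the densities of $N$ and $W$ at $x$ are $\tilde\rho$ and $\varpi(1,U)$, where
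\[
\tilde\rho=\|\delta_0\mathbf 1_{[0,1)}(|\tilde L|)\|^2,\qquad
\varpi(\lambda,U)=(2\pi)^{-d}\big|\{\xi:|\xi|^4+U^2\xi_1^2<\lambda^2\}\big| .
\]
Comparison with boxes and dilation of $\xi$ give
\begin{equation}\label{eq:varpi}
\varpi(1,U)\asymp(1+U)^{-1},\qquad\varpi(a\lambda,U)\le a^d\varpi(\lambda,U)\quad(a\ge1).
\end{equation}
This proves \eqref{eq:W}. If $\eps\|Dc\|_\infty\le1$, we may apply \eqref{eq:transfer} and \eqref{eq:diag} to $\tilde L$ with diffusivity one, Lipschitz bound one and $\mu=5$. The result is
\begin{equation}\label{eq:point}
\tilde\rho\le C_d\,\varpi(1,U),
\end{equation}
and integration over $x$ gives $N\le C_dW$.

\emph{Step 2: interior points.} Consider any sequence of $(\eps,\kappa,x)$ with $\eps\to0$ and $\dist(x,\Gamma)/\ell(x)\to\infty$. We claim that $\tilde\rho/\varpi(1,U)\to1$. Compare $\tilde L$ with $L_0=-\Delta+\tilde c(0)\cdot\nabla$ on $\R^d$. In \eqref{eq:Rw}, restrict to $D_k$ and substitute $s=v/(1+U)$. The flow of $\tilde c$ satisfies
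\[
|\tilde\gamma_s(0)-s\tilde c(0)|\le(e^{\eps Mk}-1)|s|U\qquad(|s|\le k).
\]
For small $\eps$, the kernels $p_t(0,0)$ of both operators are thus at most $Ce^{-v^2/C}$. This follows from \eqref{eq:gauss} if $U\ge1$, and from \eqref{eq:nash} and $|v|\le2k$ if $U<1$.

Fix $t'$. The drift \eqref{eq:b} is now at most $\eps M|y|$. The reference path stays within $2kU$ of the origin, while the distance to the boundary is an unbounded multiple of $1+U$. As in Step 2 of Lemma \ref{lem:limit}, the density of the fluctuation converges locally uniformly to the heat kernel. For $L_0$ it equals the heat kernel. By \eqref{eq:pq}, the two kernels $p_t(0,0)$ are values of these densities at bounded points whose distance tends to zero. Their difference therefore tends to zero for fixed $(t',v)$. Dominated convergence and the tail bound of Lemma \ref{lem:bound} give
\[
(1+U)\big(\tilde R^w(0,0)-R_0^w(0,0)\big)\to0\qquad(|w|\ge2d).
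\]
By \eqref{eq:transfer} and \eqref{eq:diag}, for each real $h\in C_c([0,\infty))$,
\[
(1+U)\big(\|\delta_0h(|\tilde L|)\|^2-\|\delta_0h(|L_0|)\|^2\big)\to0 .
\]
The Fourier transform shows that $\|\delta_0h(|L_0|)\|^2=\int h(\lambda)^2\,d_\lambda\varpi(\lambda,U)$. Approximating $\mathbf 1_{[0,1)}$ from above and below, and using \eqref{eq:varpi}, proves the claim.

\emph{Step 3: the boundary strip.} Let $\eta>0$. By Step 2 there is $K$ such that, for all small $\eps$ and all $\kappa$, the ratio of the two densities is within $\eta$ of one outside $\Omega_K=\{x\in\Omega:\dist(x,\Gamma)<K\ell(x)\}$. By \eqref{eq:W} and \eqref{eq:point}, it remains to show that $\int_{\Omega_K}\ell^{-1}dx=o(\int_\Omega\ell^{-1}dx)$ uniformly in $\kappa\le1$.

We have $\sup\ell\le\eps\|c\|_\infty+\sqrt\eps\to0$. So $\int_\Omega\ell^{-1}dx\to\infty$, and $\Omega_K$ lies in a fixed finite family of graph charts. In these charts, a point $x$ at height $t$ above $y\in\Gamma$ satisfies $\dist(x,\Gamma)\ge at$, with $a=a(\Omega)>0$. Since $\ell$ is $\eps M$-Lipschitz, $x\in\Omega_K$ implies $at\le K\ell(y)+K\eps Mt$. For small $\eps$ this gives $t\le2K\ell(y)/a$ and $\ell(x)\ge\ell(y)/2$. The integral of $1/\ell$ over the part of each vertical line in $\Omega_K$ is thus at most $4K/a$. Hence $\int_{\Omega_K}\ell^{-1}dx$ stays bounded.
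\end{proof}

\begin{remark}\label{rem:small}
If $1/|c|\in L^1(\Omega)$, we can let $\kappa\to0$ in $W$ by dominated convergence. The two theorems then give
\[
\cN(\eps)\sim a_d\,\eps^{-(d+1)/2}\int_\Omega\frac{dx}{|c|}\quad(\eps\to0),\qquad
a_d=\frac2{(2\pi)^d}\int_{\R^{d-1}}(1-|\xi|^4)_+^{1/2}\,d\xi .
\]
In particular, $\cN(\eps)>0$ for small $\eps$. Theorem \ref{thm:weyl} also covers no-slip walls. For $c=(x_2(1-x_2),0)$ on the unit square and a small fixed $\eps$, it gives $N(\eps,\kappa)\asymp\kappa^{-1/2}\log(1/\kappa)$ as $\kappa\to0$. So the integrability hypothesis in Theorem \ref{thm:main} cannot be dropped.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Flows through the domain}

Assume that $1/|c|\in L^1(\Omega)$ and that $I_x=(s_-,s_+)$ is bounded for almost every $x$. Then $A_{z,+}$ has a compact inverse. Let $N_z$ be the number of singular values of $A_{z,+}$ below $1/\eps$. Taking $g_1=1/|I_x|$ in \eqref{eq:mt} gives
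\begin{equation}\label{eq:through}
\cN(\eps)=\int_\Sigma\frac{N_z}{|I_x|}\,dm .
\end{equation}
The singular values are the $\lambda>0$ for which \eqref{eq:dirac} has a nonzero solution with $v(s_-)=y(s_+)=0$. Write $(v,y)$ as a positive multiple of $(\sin\alpha,\cos\alpha)$. This classical Pr\"ufer substitution gives
\begin{equation}\label{eq:prufer}
\alpha'=\lambda-V\sin2\alpha,\qquad\alpha(s_-)=0 .
\end{equation}
The value $\alpha(s_+)$ vanishes at $\lambda=0$ and increases strictly with $\lambda$. So $N_z$ is the number of positive odd multiples of $\pi/2$ below $\alpha(s_+)$ at $\lambda=1/\eps$, and $\cN$ can be computed from a scalar initial value problem.

This also gives a geometric estimate. Let $C_T(x)$ be the quadratic form $\xi\mapsto\int_0^T|F_s^{-\top}\xi|^2ds$ on $c(x)^\perp$. Up to the factor $T$, it is the transverse part of the symbol of the dynamic Laplacian \cite{Froyland}. Put
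\[
\cV(T)=\int_{\{x:\ T\in I_x\}}\frac{dx}{|c(x)|\sqrt{\det C_T(x)}} .
\]

\begin{proposition}\label{prop:stretch}
For $0<\eta<1$ there is $C=C(d,\eta)$ such that, for every flow as above and every $\eps>0$,
\[
C^{-1}\,\cV\big((\tfrac\pi2+\eta)\eps\big)\le\eps\,\cN(\eps)\le C\,\cV\big((\tfrac\pi2-\eta)\eps\big).
\]
\end{proposition}
\begin{proof}
Let $E(T,K)$ be the set of $s$ with $[s,s+T]\subset I_x$ and $\int_s^{s+T}V\le K$. By \eqref{eq:mt} and the formula for the volume of an ellipsoid,
\[
\int_\Sigma\frac{|E(T,K)|}{|I_x|}\,dm=C_dK^{(d-1)/2}\,\cV(T).
\]
In view of \eqref{eq:through}, it suffices to compare $N_z$ with $|E|/\eps$. We use \eqref{eq:prufer} with $\lambda=1/\eps$. Note that $\alpha$ crosses multiples of $\pi/2$ only upwards.

Take $T=(\frac\pi2+\eta)\eps$ and $K=\eta/2$. A maximal family of disjoint intervals $[s,s+T]$ with $s\in E(T,K)$ has $p\ge|E(T,K)|/(2T)$ members. On each of them $\alpha$ gains more than $\pi/2$, and so crosses a new multiple of $\pi/2$. Hence $N_z\ge p/2\ge|E(T,K)|/(4T)$.

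Conversely, for each integer $0\le j<N_z$ there is an interval on which $\alpha$ runs from $j\pi+\frac\eta4$ to $j\pi+\frac\pi2-\frac\eta4$ without leaving this range. These intervals are disjoint, and on them $\alpha'\le1/\eps-V\sin\frac\eta2$. Each therefore has length at least $(\frac\pi2-\frac\eta2)\eps$. On its initial part of that length, $\int V\le K:=\pi/(2\sin\frac\eta2)$. Hence $|E((\frac\pi2-\eta)\eps,K)|\ge N_z\eta\eps/2$.
\end{proof}

As an application, take the cylinder $\Omega=\{x_1^2+x_2^2<1,\ 0<x_3<1\}$ and the twisted flows
\[
c=(\cos\beta x_3,\ \sin\beta x_3,\ 0),\qquad\beta\ge0 .
\]
All of them have unit speed and straight streamlines. Neither the distribution of residence times nor $W(\eps,\kappa)$ depends on $\beta$. In the basis $(-\sin\beta x_3,\cos\beta x_3,0)$, $(0,0,1)$ of $c^\perp$, we find
\[
V(s)=\xi_1^2+(\xi_2-\beta s\xi_1)^2,\qquad\det C_T=T^2\big(1+\beta^2T^2/12\big).
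\]
The set $\{x:T\in I_x\}$ has a volume that is independent of $\beta$ and positive for $T<2$. For every $\eps<4/\pi$, Theorem \ref{thm:main} and Proposition \ref{prop:stretch} therefore give
\[
\lim_{\kappa\to0}\kappa\,N(\eps,\kappa)\asymp\frac1{1+\beta},
\]
with constants that depend only on $\eps$. Twisting a uniform flow thus lowers the optimal dimension by an arbitrarily large factor, although it leaves $W$ unchanged.

\subsection{The 2D vortex}

The two-dimensional test in \cite{PG} uses the flow that rotates about $x_0=(\frac34,\frac34)$ with angular velocity $\omega(r)=5e^{(1-25r^2)/2}$, where $r=|x-x_0|$. We take $\Omega=(0,1)^2$, on which $1/|c|$ is integrable. Since $r$ is conserved, $F_s^{-\top}$ carries $\nabla r$ to $\nabla r$. So $V=\xi^2$ is constant on each streamline, and $dx/|c|=dr\,ds$.

For $r<\frac14$ the streamlines are closed, with singular values $(\xi^4+j^2\omega^2)^{1/2}$, $j\in\mathbb Z$. For $r>\frac14$ they are arcs. On an arc with transit time $\tau$, all singular values exceed $V$. With $\zeta=(\lambda^2-V^2)^{1/2}$ and $s$ measured from the inflow end, \eqref{eq:dirac} is solved by $v=\sin\zeta s$ and $y=\sin(\zeta s+\arccos(V/\lambda))$. The singular values are given by $y(\tau)=0$. Theorem \ref{thm:main} now yields
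\begin{align*}
\lim_{\kappa\to0}\sqrt\kappa\,N(\eps,\kappa)&=\frac1\pi\int_0^{1/4}\sum_{j\in\mathbb Z}\big(\eps^{-2}-j^2\omega(r)^2\big)_+^{1/4}\,dr\\
&\quad+\frac1\pi\int_{1/4}^{3\sqrt2/4}\sum_{\text{arcs}}\int_0^{\eps^{-1/2}}\Big\lfloor\frac{\tau\sqrt{\eps^{-2}-\xi^4}+\arccos(\eps\xi^2)}\pi\Big\rfloor\,d\xi\,dr .
\end{align*}
The second sum is over the arcs in which the circle of radius $r$ meets $\Omega$, and $\tau$ is the angle of the arc divided by $\omega(r)$.

We compare this with the space $\Vb_K$ spanned by $\sin(i\pi x_1)\sin(j\pi x_2)$, $1\le i,j\le K$. Fix a nonzero $g\in C_c^\infty(\Omega\setminus\{x_0\})$ and let $u=g\sin(r/\sqrt\kappa)$. For small $\kappa$, the norm $\|u\|$ is bounded below, and $\|L_+u\|\le C_1\|u\|$ because $c\cdot\nabla r=0$. One integration by parts gives
\[
|(u,\bar v)|\le C\sqrt\kappa\,\|\bar v\|_{H^1}\le CK\sqrt\kappa\,\|\bar v\|\qquad\text{for all }\bar v\in\Vb_K .
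\]
If $\Vb_K$ achieves a tolerance $\eps\le1/(2C_1)$, then $\|\bar u\|\ge\|u\|/2$, and therefore $\dim\Vb_K=K^2\ge1/(C\kappa)$. Even with exact weighting functions, the sine basis thus needs at least of order $\kappa^{-1}$ functions, where order $\kappa^{-1/2}$ suffices.

\section{Conclusion}\label{sec:con}

We have determined the asymptotic size of the smallest optimal Petrov-Galerkin method for incompressible advection-diffusion. It is also a lower bound on the number of basis functions of any operator network with a linear reconstruction that meets the same tolerance for all $L^2$ sources. In summary:
\begin{itemize}
\item At a fixed tolerance the dimension is $(\cN(\eps)+o(1))\kappa^{-(d-1)/2}$, provided $1/|c|$ is integrable. The streamline operators \eqref{eq:A} determine $\cN$ and the spatial distribution of the trial and weighting functions.
\item At small tolerances the dimension is asymptotic to a phase-space volume, uniformly in $\kappa\le1$.
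\item For flows through the domain, $\cN(\eps)$ is controlled by the transverse stretching over times close to $\pi\eps/2$, and strong stretching lowers it.
\end{itemize}
The limits come without rates, so we make no claim about their accuracy at the value $\kappa=10^{-3}$ used in \cite{PG}. They also concern the worst source in $L^2$, and smooth random sources may need fewer functions. Remainder estimates, and a practical construction of nearly optimal bases from the solutions of \eqref{eq:dirac}, remain open.

\end{document}
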